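# Undecidability and Exponential Lower Bounds for the Newton Method Based on the Metric Projector for SOCCVI Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Newton method based on the metric projector converges fast near a regular solution of the second-order cone constrained variational inequality (SOCCVI) problem. We establish limits on its global theory. With unit steps and Jacobians from the B-subdifferential, it is undecidable whether the method converges to the solution from every starting point. This holds for rational quadratic programs over products of second-order cones, with Hessian eigenvalues in $[1/6,6]$ and a strictly complementary solution. For one fixed program of this kind, convergence from a given rational point is undecidable. With damping, there are a strongly monotone affine problem in six variables and a starting point, both with $O(\log\kappa)$ bits, for which every choice of step sizes in $[0,1]$ needs $\kappa/5$ iterations to reduce the error by one percent. A superpolynomial bound for arbitrary real step sizes is proved on nonmonotone affine problems with nonsingular Newton matrices.

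## Keywords

Second-Order Cone, Variational Inequality, Metric Projector, Semismooth Newton Method, Undecidability, Iteration Complexity

## 1. Introduction

Complementarity problems and variational inequalities are commonly solved by applying Newton's method to an equation built from the metric projector, see [1]. The local theory is well developed [2] [3], also for second-order cones [4]. Liu, Sun and Wang [5] studied this approach for the SOCCVI problem. They obtained nonsingularity of the Jacobian under a second-order condition, strict complementarity and nondegeneracy, and proposed an Armijo line search for remote starting points. This raises two global questions. For which problems can the line search be omitted? When it is used, can some step-size rule guarantee a polynomial number of iterations?

For the first question, sufficient conditions are known, such as the M-matrix property on the orthant [6] and a norm bound on one second-order cone [7]. Cycles occur for P-matrices [8] and for positive definite matrices [9]. On the orthant the question is decidable, because the iteration has finitely many states.

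For the second question, damping goes back to Pang [10], and Dussault, Frappier and Gilbert [11] showed that a class of step-size rules can need $n$ iterations in dimension $n$. Policy iteration, an undamped Newton method for Bellman equations, can take exponentially many steps [12]. Polynomial bounds are available for path-following methods over symmetric cones, both interior [13] and smoothing [14].

The SOCCVI problem asks for $a\in Q$ such that

$$\langle f(a),b-a\rangle\ge0\quad\forall b\in Q,\qquad Q=\{a\in\mathbb R^n: g(a)=0,\ h(a)\in\mathcal K\},\tag{1}$$

where $\mathcal K=\mathcal K^{l_1}\times\dots\times\mathcal K^{l_p}$ is a product of second-order cones. As our results are negative, it suffices to treat $Q=\mathcal K$ and $f(a)=Ma+q$. For symmetric positive definite $M$, this is a strongly convex quadratic second-order cone program.

The Karush-Kuhn-Tucker (KKT) system of [5] then reads $f(a)-\lambda=0$, $a-\Pi_{\mathcal K}(a-\lambda)=0$. Its first equation is affine, so it holds after a unit Newton step and is preserved by Newton steps of any size. We therefore put $\lambda=f(a)$ and study

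$$H(a):=a-\Pi_{\mathcal K}(v(a))=0,\qquad v(a):=a-f(a).\tag{2}$$

In this paper, we show that the first question has no algorithmic answer, even for well-conditioned convex quadratic programs (Theorem 3.1). The reason is that the Jacobian of the projector onto $\mathcal K^3$ contains a saturated linear function, through which Newton's method can simulate any Turing machine exactly. We answer the second question negatively for all step sizes in $[0,1]$ on strongly monotone problems with two cones (Theorem 5.1), and for all real step sizes on nonmonotone problems with more cones (Theorem 5.2). The step sizes may be chosen with full knowledge of the solution.

The undecidability results on saturated systems that we use are from [15] [16]. Our clock resembles the cyclic examples of [8], and Fearnley and Savani [17] earlier ran clocked circuits inside the simplex method. Basins of the classical Newton method can be undecidable in the real-number model [18], whereas we work with rational data and Turing machines. Wächter and Biegler [19] gave an example defeating a whole class of step-size rules in nonconvex programming.

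## 2. Preliminaries

Let $\mathcal K^l=\{(v_0,\bar v)\in\mathbb R\times\mathbb R^{l-1}:\|\bar v\|\le v_0\}$ and $\mathcal K^1=\mathbb R_+$. The projector is the identity on $\mathcal K^l$ and zero on $-\mathcal K^l$. If $|v_0|<\|\bar v\|$ and $u=\bar v/\|\bar v\|$, then

$$\Pi(v)=\frac{v_0+\|\bar v\|}{2}(1,u),\qquad 
J\Pi(v)=\frac12\begin{pmatrix}1&u^T\\ u& I+\frac{v_0}{\|\bar v\|}(I-uu^T)\end{pmatrix}.\tag{3}$$

The B-subdifferential $\partial_B\Pi(v)$ consists of the limits of Jacobians at points tending to $v$. Its convex hull is Clarke's generalized Jacobian $\partial\Pi(v)$. The following standard facts follow from (3), see [4] [20].

**Lemma 2.1.** *Every $V\in\partial\Pi_{\mathcal K}(v)$ is block diagonal and symmetric, with $0\preceq V\preceq I$ and $Vv=\Pi_{\mathcal K}(v)$. If $v_0=\|\bar v\|>0$ (respectively, $-v_0=\|\bar v\|>0$), then $\partial_B\Pi_{\mathcal K^l}(v)$ consists of the matrix in (3) and $I$ (respectively, $0$). Moreover, $\partial_B\Pi_{\mathcal K^1}(0)=\{0,1\}$.*

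**Definition 2.1.** For $V\in\partial\Pi_{\mathcal K}(v(a))$, the *Newton matrix* at $a$ is $I-V(I-M)$. A *Newton direction* is a solution $d$ of

$$H(a)+\big(I-V(I-M)\big)d=0,\tag{4}$$

and $\hat a=a+d$ is the corresponding *Newton point*. A solution $a^*$ of (2) is *strictly complementary* if $a^*+f(a^*)\in\operatorname{int}\mathcal K$.

**Lemma 2.2.** *Equation (4) is equivalent to*

$$\hat a=V\,v(\hat a).\tag{5}$$

*If $M+M^T$ is positive definite, all Newton matrices are nonsingular. If $M-I$ is skew-symmetric, every Newton point satisfies $\|\hat a\|\le\|q\|$.*

**Proof.** The equivalence follows from $Vv(a)=\Pi_{\mathcal K}(v(a))$. With $\hat v=v(\hat a)$, (5) gives
$$\langle\hat a,f(\hat a)\rangle=\langle \hat v,(V^2-V)\hat v\rangle\le0.$$
For skew-symmetric $M-I$, this says $\|\hat a\|^2+\langle q,\hat a\rangle\le0$. The same computation gives $\langle d,Md\rangle\le0$ for every $d$ in the kernel of a Newton matrix. $\square$

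Let $\sigma(t)=\min\{1,\max\{0,t\}\}$ and $\operatorname{sat}(t)=\sigma(t)-\sigma(-t)$, applied componentwise to vectors. A map is *nilpotent* if one of its iterates is identically zero. We quote two results.

**Lemma 2.3** (Blondel, Bournez, Koiran and Tsitsiklis [15]). *No algorithm decides, given a rational square matrix $C$, whether the map $\xi\mapsto\operatorname{sat}(C\xi)$ is nilpotent.*

**Lemma 2.4** (Siegelmann and Sontag [16]). *There are a fixed rational $m\times m$ matrix $A$ and a fixed rational vector $b$ with the following property. From a Turing machine and its input, one can compute a rational $x^0\in[0,1]^m$ such that the trajectory $x^{t+1}=\sigma(Ax^t+b)$ has $x_1^t=1$ for some $t$ if the machine halts, and $x_1^t=0$ for all $t$ otherwise.*

## 3. The Unit-Step Iteration and Undecidability Theorem

**Definition 3.1.** A *Newton sequence* is a sequence $(a^k)$ in which $a^{k+1}$ is the Newton point at $a^k$ for some $V_k\in\partial_B\Pi_{\mathcal K}(v(a^k))$. Let $\mathcal P$ be the class of problems (2) such that

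- $\mathcal K$ is a product of copies of $\mathcal K^1$ and $\mathcal K^3$;
- $M$ and $q$ are rational, and $M$ is symmetric with eigenvalues in $[1/6,6]$;
- the unique solution is strictly complementary.

These problems are strongly convex, their constraints are nondegenerate, and all their Newton matrices are nonsingular.

**Theorem 3.1.** *(i) No algorithm distinguishes between the following two kinds of problems in $\mathcal P$:*

*(A) there is a number $T$ such that every Newton sequence, from every starting point, reaches the solution within $T$ steps;*

*(B) there is a starting point from which every Newton sequence stays bounded away from the solution.*

*Hence global convergence is undecidable on $\mathcal P$ under every rule for selecting $V_k$ from the B-subdifferential.*

*(ii) No computable function on $\mathcal P$ gives a valid $T$ for all problems of kind (A).*

*(iii) There is one fixed problem in $\mathcal P$ for which, under every such selection rule, it is undecidable whether the Newton sequence from a given rational point converges to the solution.*

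We first carry out the simulation with $M-I$ skew-symmetric, and then make $M$ symmetric.

Fix rational $A\in\mathbb R^{m\times m}$ and $b\in\mathbb R^m$, and a rational affine function $\ell(x)=\ell_0+\bar\ell^{\,T}x$. The aim is to follow $x^{t+1}=\sigma(Ax^t+b)$ and to stop when $\ell(x^t)>0$. Put

$$E=\mathbb R\times\mathbb R\times(\mathbb R^3)^m,\qquad \mathcal K_E=\mathcal K^1\times\mathcal K^1\times(\mathcal K^3)^m.$$

For $(c,s,y)\in E$, we call $c$ the *clock entry* and $s$ the *stop entry*. Let $x(y)\in\mathbb R^m$ collect the third coordinates of the blocks $y^1,\dots,y^m$. Define a linear map on $E$ by

$$\Theta(c,s,y)=\Big(c-2s,\ \ c\,\ell_0+\bar\ell^{\,T}x(y),\ \ \big(2(Ax(y)+cb)_i-c,\ c,\ 0\big)_{i=1}^m\Big).$$

Let $\eta=(2,0,1)\in\operatorname{int}\mathcal K^3$. For a small rational $\delta>0$, set

$$w=(1,\delta,\delta\eta,\dots,\delta\eta)\in\operatorname{int}\mathcal K_E,\qquad W(c,s,y)=c\,w+\delta^2\,\Theta(\delta c,s,y).$$

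The problem has four layers $a_j=(c_j,s_j,y_j)\in E$, indexed modulo 4. Its cone is $\mathcal K=(\mathcal K_E)^4$, and

$$f_j(a)=a_j+w+Wa_{j-1}-W^Ta_{j+1},\qquad v_j(a)=-w-Wa_{j-1}+W^Ta_{j+1}.\tag{6}$$

Here $M-I$ is skew-symmetric and $q=(w,w,w,w)\in\operatorname{int}\mathcal K$. So the unique solution is $a^*=0$, and it is strictly complementary.

The constants in the $O(\cdot)$ terms below depend only on $m$ and $\|\Theta\|$ and can be bounded explicitly. A sufficiently small $\delta$ can therefore be computed from $(A,b,\ell)$. We take $\|q\|\le3$, so all Newton points have norm at most 3 by Lemma 2.2.

Let $e$ be the unit vector of the clock entry. Since $W=we^T+O(\delta^2)$, for $\|a\|\le3$ we have

$$v_j(a)=\Big(-1-c_{j-1}+c_{j+1}+O(\delta),\ \ -\delta(1+c_{j-1})(1,\eta,\dots,\eta)+O(\delta^2)\Big),\tag{7}$$

where the clock entry is listed first.

We say that $a$ *encodes* $(x,\beta)\in\mathbb R^m\times\{0,1\}$ if three of its layers vanish and the fourth equals $-(1,\delta\beta,\delta y)$, with $x(y)=x$ and all $\|y^i\|\le\|\eta\|$. Such a point satisfies $1\le\|a\|\le3$.

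**Lemma 3.1.** *For sufficiently small $\delta$, every Newton sequence of (6) has the following properties.*

*(a) If $a^k$ encodes $(x,0)$, then $a^{k+1}$ encodes $(\sigma(Ax+b),\beta)$ for some $\beta\in\{0,1\}$. Here $\beta=0$ if $\ell(x)<0$, and $\beta=1$ if $\ell(x)>0$.*

*(b) If $a^k$ encodes $(x,1)$, then $a^{k+2}=0$.*

*(c) For every starting point, either $a^4$ encodes a pair or $a^5=0$.*

**Proof.** Suppose first that

$$\|a\|\le3,\qquad c_j\le0,\qquad c_i=0\quad(i\ne j).\tag{8}$$

By (7), $v_i(a)\in-\operatorname{int}\mathcal K_E$ for $i\ne j+1$, so $V$ vanishes on these three layers. By (5), so does the Newton point $\hat a$. Then (6) gives $v_{j+1}(\hat a)=-w$, and (5) yields

$$\hat a_{j+1}=-(\alpha,\ \delta\beta',\ \delta V^1\eta,\dots,\delta V^m\eta).\tag{9}$$

Here $\alpha,\beta'\in\{0,1\}$ and $V^1,\dots,V^m$ are the blocks of $V$ in layer $j+1$. If $c_j=0$, then (7) shows that $V$ vanishes on this layer too, so $\hat a=0$.

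If $\alpha=1$, the point $\hat a$ encodes a pair. If $\alpha=0$, all its clock entries vanish, and by the preceding sentence the following iterate is $0$.

Now let $a$ encode $(x,\beta)$ in layer $j$. Then (8) holds, and the definition of $W$ gives the exact identity

$$v_{j+1}(a)=\delta^3\Theta(1,\beta,y)=\delta^3\Big(1-2\beta,\ \ \ell(x),\ \ \big(2(Ax+b)_i-1,\ 1,\ 0\big)_{i=1}^m\Big).\tag{10}$$

Hence $\alpha=1-\beta$, which proves (b). Also $\beta'=0$ if $\ell(x)<0$, and $\beta'=1$ if $\ell(x)>0$.

By (3) and Lemma 2.1, for every real $t$, each matrix in $\partial_B\Pi_{\mathcal K^3}\big(\delta^3(2t-1,1,0)\big)$ has third row $(0,0,\sigma(t))$. This includes the nondifferentiable cases $t=0$ and $t=1$. The third coordinate of $V^i\eta$ is therefore $\sigma((Ax+b)_i)$, which proves (a).

For (c), recall that $\|a^k\|\le3$ for $k\ge1$. By (7), the clock entries of $v_j(a^1)$ and $v_{j+2}(a^1)$ sum to $-2+O(\delta)$, so at least one of them is negative. Let $J$ be the set of layers in which the matrix chosen at $a^1$ has clock entry 1. Then $J$ contains no two opposite layers. By (5) and (7), the clock entries of $a^2$ satisfy

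$$c_i=0\quad(i\notin J),\qquad c_i=-1-c_{i-1}+c_{i+1}+O(\delta)\quad(i\in J).$$

**Case I.** If $J=\emptyset$, all clock entries of $v(a^2)$ are negative.

**Case II.** If $J=\{j\}$ or $J=\{j,j+1\}$, these equations give $c_j=-1+O(\delta)$ and $c_i=O(\delta)$ for $i\ne j$. By (7), the clock entry of $v_i(a^2)$ is negative for $i\ne j+1$.

In both cases, $a^3$ has at most one nonzero clock entry. By (5) and (7), such an entry equals $-1+O(\delta)$. So $a^3$ satisfies (8) for some $j$, and (c) follows from (9). $\square$

**Lemma 3.2.** *For sufficiently small $\delta$, one can compute a problem in $\mathcal P$ and a rational affine bijection that carries the solution and the Newton sequences of (6) onto those of this problem.*

**Proof.** We use a principal pivot. Group the even and the odd layers as $a=(a_{\rm e},a_{\rm o})$. Then (6) becomes

$$f_{\rm e}=a_{\rm e}+q_{\rm e}+Ba_{\rm o},\qquad f_{\rm o}=a_{\rm o}+q_{\rm o}-B^Ta_{\rm e},$$

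with $\|B\|\le2\|W\|=2+O(\delta)$. Introduce the variable $u=(a_{\rm e},f_{\rm o}(a))$ and the function

$$F(u)=\tfrac12\|u_{\rm e}\|^2+\langle q_{\rm e},u_{\rm e}\rangle+\tfrac12\|u_{\rm o}-q_{\rm o}+B^Tu_{\rm e}\|^2.$$

Then $\nabla F(u)=(f_{\rm e}(a),a_{\rm o})$ and $u-\nabla F(u)=(v_{\rm e}(a),-v_{\rm o}(a))$.

Since $\Pi(-v)=\Pi(v)-v$, we have $\partial_B\Pi(-v)=I-\partial_B\Pi(v)$. For the problem of minimizing $F$ over $\mathcal K$, the odd part of (5) therefore reads $\hat u_{\rm o}=-(I-V_{\rm o})\hat v_{\rm o}$. As $\hat u_{\rm o}=\hat a_{\rm o}-\hat v_{\rm o}$, this is $\hat a_{\rm o}=V_{\rm o}\hat v_{\rm o}$. The even part is unchanged, so the Newton sequences correspond. The solution is $u^*=(0,q_{\rm o})$, and $u^*+\nabla F(u^*)=q\in\operatorname{int}\mathcal K$.

Finally, $\nabla^2F=L^TL$ with $L=\begin{pmatrix}I&0\\B^T&I\end{pmatrix}$. The singular values of $L$ are $(\sqrt{t^2+4}\pm t)/2$, where $t$ runs through those of $B$. Hence the eigenvalues of $\nabla^2F$ lie within $O(\delta)$ of $[3-2\sqrt2,\,3+2\sqrt2]\subset(1/6,6)$. $\square$

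**Proof of Theorem 3.1.** By Lemma 3.2, it suffices to work with (6).

(i) Let $C$ be a rational $\nu\times\nu$ matrix and $S(\xi)=\operatorname{sat}(C\xi)$. Each iterate $S^t$ agrees with $C^t$ near the origin, so $S$ can be nilpotent only if $C^\nu=0$. This condition can be tested, so Lemma 2.3 remains true for matrices with $C^\nu=0$.

For such a matrix, put $\rho=\max\{1,\|C\|_\infty\}^{-\nu}$. If $\|\xi\|_\infty\le\rho$, no saturation occurs and $S^\nu(\xi)=0$. Consider the decreasing compact sets

$$Z_T=\{\xi\in[-1,1]^\nu:\|S^t(\xi)\|_\infty\ge\rho\ \text{ for }0\le t\le T\}.$$

Since $S$ maps into the cube and fixes the origin,

$$Z_T=\emptyset\quad\Longrightarrow\quad S^{T+\nu+1}\equiv0.\tag{11}$$

Take $m=2\nu$, write $x=(x',x'')$, and define

$$Ax=\big(C(x'-x''),\,-C(x'-x'')\big),\qquad b=0,\qquad \ell(x)=\frac\rho2-\sum_{i=1}^m x_i.$$

Along every trajectory $x^{t+1}=\sigma(Ax^t)$, the difference $\xi^t=(x^t)'-(x^t)''$ satisfies $\xi^{t+1}=S(\xi^t)$. For $t\ge1$, the two halves of $x^t$ are the positive and negative parts of $\xi^t$. Thus $\ell(x^t)=\rho/2-\|\xi^t\|_1$.

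Suppose $S^T\equiv0$. Then $\ell(x^T)>0$ for every $x^0\in\mathbb R^m$. Lemma 3.1 gives $a^{T+7}=0$ for every Newton sequence, so the problem is of kind (A).

Suppose $S$ is not nilpotent. By (11) and compactness, some $\xi$ belongs to every $Z_T$. Let $x^0$ consist of its positive and negative parts, and let $a^0$ encode $(x^0,0)$ with $y^i=(0,0,x_i^0)$. Then $\ell(x^t)<0$ for all $t$. By Lemma 3.1(a), each $a^k$ encodes $(x^k,0)$, so $\|a^k\|\ge1$. The problem is of kind (B), and Lemma 2.3 proves (i).

(ii) Suppose such a function exists, and let $T$ be its value on the problem just constructed. If $\xi\in Z_T$, the corresponding starting point gives $a^T\ne0$. Therefore, if $S$ is nilpotent, $Z_T$ is empty. By (11), $S$ is nilpotent exactly when $S^{T+\nu+1}\equiv0$. This identity for a rational piecewise affine map is decidable, contradicting Lemma 2.3.

(iii) Take $A,b$ from Lemma 2.4 and $\ell(x)=x_1-\frac12$. Given a machine and its input, compute $x^0$ and a rational $a^0$ encoding $(x^0,0)$. By Lemma 3.1, every Newton sequence from $a^0$ reaches the solution if the machine halts. Otherwise, $\|a^k\|\ge1$ for all $k$. $\square$

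## 4. A Newton Method with Arbitrary Step Sizes

We now allow Clarke's generalized Jacobian and leave the step sizes free.

**Algorithm 4.1**

**Data** A starting point $a^0$.

**Step 1** Set $k=0$.

**Step 2** If $H(a^k)=0$, stop.

**Step 3** Choose any $V_k\in\partial\Pi_{\mathcal K}(v(a^k))$ and solve (4) for $d^k$.

**Step 4** Choose $\tau_k\in\mathbb R$ in any manner.

**Step 5** Put $a^{k+1}=a^k+\tau_kd^k$, increase $k$ by one and return to Step 2.

Our examples reduce to a map of the plane whose Newton directions are almost tangent to a circle around the solution.

Let $\mathcal K=(\mathcal K^3)^p$, and write the blocks of a point $a$ as $a_j=(a_{j0},\bar a_j)\in\mathbb R\times\mathbb C$. Given radii $1=r_1<\dots<r_p$ and numbers $\gamma_j\in\mathbb C$, put

$$z(a)=2\sum_j\gamma_j\bar a_j,\qquad f_j(a)=a_j+(r_j,z(a)),\qquad \psi(r)=r+\sum_j\gamma_j(r-r_j)_+.\tag{12}$$

We write $\psi'(r)$ for any convex combination of the one-sided derivatives of $\psi$ at $r$.

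**Proposition 4.1.** *Assume that $\psi(r)\neq0$ and $\operatorname{Re}(\psi'(r)/\psi(r))>0$ for all $r>0$ and all choices of $\psi'(r)$. Then $a^*=0$ is the unique solution, it is strictly complementary, and all Newton matrices are nonsingular.*

*Let $z=z(a)\ne0$ and $r=|z|$. For a Newton direction $d$ at $a$, write $z(d)=(\zeta_1+\mathrm i\zeta_2)z/r$ with $\zeta_1,\zeta_2$ real. Then, for some choice of $\psi'(r)$,*

$$2\sum_j\gamma_j\bar H_j(a)=\psi(r)\frac zr,\qquad \psi'(r)\zeta_1+\mathrm i\,\frac{\psi(r)}r\zeta_2=-\psi(r),\tag{13}$$

*where $\bar H_j$ is the complex part of the block $H_j$. If $\omega=\operatorname{Im}(\psi'(r)/\psi(r))\ne0$, then for every $\tau\in\mathbb R$,*

$$|z(a+\tau d)|^2\ \ge\ \frac{r^4\omega^2}{1+r^2\omega^2}\ \ge\ r^2-\omega^{-2}.\tag{14}$$

**Proof.** We have $v_j(a)=-(r_j,z)$, so $\Pi(v_j(a))=\frac12(r-r_j)_+(1,-z/r)$. This gives the first identity in (13). A solution must therefore have $z=0$. At such points $V=0$ and $H(a)=a$. Hence $a^*=0$ is the only solution, and $f(0)\in\operatorname{int}\mathcal K$.

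Let $z\ne0$ and let $d$ be arbitrary. By (3) and Lemma 2.1, the complex part of block $j$ of $(I-V(I-M))d$ is

$$\bar d_j+\frac12\Big(\alpha_j\zeta_1+\mathrm i\,\frac{(r-r_j)_+}{r}\zeta_2\Big)\frac zr.$$

Here $\alpha_j=0$ for $r<r_j$, $\alpha_j=1$ for $r>r_j$, and $\alpha_j\in[0,1]$ for $r=r_j$. Multiplying by $2\gamma_j$ and summing gives $(\psi'\zeta_1+\mathrm i\psi\zeta_2/r)z/r$, with $\psi'=1+\sum_j\alpha_j\gamma_j$. This proves the second identity in (13).

If $d$ is in the kernel of the Newton matrix, this sum vanishes. Dividing by $\psi z/r$ and taking real and imaginary parts gives $\zeta_1=\zeta_2=0$. Then $(I-M)d=0$, so $d=0$.

For a Newton direction, the same division gives $\zeta_1\ne0$ and $\zeta_2=-r\omega\zeta_1$. The squared distance from the origin to the line $r+\mathbb R(\zeta_1+\mathrm i\zeta_2)$ is $r^2\zeta_2^2/(\zeta_1^2+\zeta_2^2)$, which yields (14). $\square$

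## 5. Worst-Case Examples

**Example 5.1.** For an integer $\kappa\ge100$, consider (12) with

$$p=2,\qquad r_2=1+1/\kappa,\qquad\gamma_1=\gamma_2=-\mathrm i\kappa.$$

The problem has six variables, and its data have $O(\log\kappa)$ bits. Since $z(a)$ is orthogonal to $\bar a_1+\bar a_2$, the matrix $M-I$ is skew-symmetric. Thus $f$ is strongly monotone with modulus 1.

**Theorem 5.1.** *Apply Algorithm 4.1 to Example 5.1 from any point with $|z(a^0)|\ge1+1/\kappa$. Suppose that, for each $k$, either $\tau_k\in[0,1]$ or $\|H(a^k)\|\le\frac13\kappa^{-2/3}$. Then $|z(a^k)|>1$ for all $k<\kappa/5$.*

*In particular, let both blocks of $a^0$ equal $\big(0,(\kappa+1)/(4\kappa^2),0\big)$. Then*

$$\|a^k-a^*\|>0.99\,\|a^0-a^*\|,\qquad\|H(a^k)\|>\tfrac14\|H(a^0)\|\qquad(k<\kappa/5).\tag{15}$$

*For this starting point, (15) holds for all step sizes in $[0,1]$, and also for all real step sizes that keep $\|H(a^k)\|\le\|H(a^0)\|$.*

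**Proof.** Put $\varphi(r)=\kappa[(r-1)_++(r-r_2)_+]$. Then $\psi=r-\mathrm i\varphi$ and

$$\frac{\psi'}{\psi}=\frac{r+\varphi'\varphi-\mathrm i(r\varphi'-\varphi)}{r^2+\varphi^2},\qquad r\varphi'-\varphi=\kappa(\alpha_1r_1+\alpha_2r_2).$$

So Proposition 4.1 applies. By (12) and (13), with $r=|z(a)|$,

$$r\le2\sqrt2\,\kappa\|a\|,\qquad\sqrt{r^2+\varphi(r)^2}\le2\sqrt2\,\kappa\|H(a)\|.\tag{16}$$

Let $r=|z(a^k)|>1$ and $r_+=|z(a^{k+1})|$. We claim that

$$r_+^2\ge\min\{r^2,\,1+1/\kappa\}-5/\kappa^2.\tag{17}$$

**Case I.** Let $r\le r_2$. Then $\varphi\le1$, $r\le1.01$ and $r\varphi'-\varphi\ge\kappa$. Hence $\omega^{-2}\le5/\kappa^2$, and (14) gives (17).

**Case II.** Let $r>r_2$ and $\tau_k\in[0,1]$. Here $\varphi=2\kappa(r-\tilde r)$, where $\tilde r=1+1/(2\kappa)$. The imaginary part of the second identity in (13) gives $\zeta_1-\zeta_2/(2\kappa)=\tilde r-r$. Therefore

$$(r+\tau_k\zeta_1)-\frac{\tau_k\zeta_2}{2\kappa}=(1-\tau_k)r+\tau_k\tilde r\ge\tilde r.$$

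By the Cauchy-Schwarz inequality,

$$r_+^2\ge\frac{\tilde r^2}{1+1/(4\kappa^2)}\ge1+\frac1\kappa-\frac1{4\kappa^3}.$$

**Case III.** Let $r>r_2$ and $\|H(a^k)\|\le\frac13\kappa^{-2/3}$. By (16), $1<\varphi\le\kappa^{1/3}$. Since $r=1+(1+\varphi)/(2\kappa)$, we have $1+(1+\varphi)/\kappa\le r^2\le1.1$. Also $r\varphi'-\varphi\ge2\kappa$, so

$$\omega^{-2}\le\frac{(1.1+\varphi^2)^2}{4\kappa^2}\le\frac1{\kappa^2}+\frac{\varphi}{2\kappa}.$$

Again (14) gives (17).

By induction, $|z(a^k)|^2\ge1+1/\kappa-5k/\kappa^2>1$ for $k<\kappa/5$. By (16), both $\|a^k\|$ and $\|H(a^k)\|$ then exceed $\mu:=1/(2\sqrt2\,\kappa)$.

For the stated starting point, $|z(a^0)|=1+1/\kappa$, $\|a^0\|=(1+1/\kappa)\mu$ and $\|\Pi_{\mathcal K}(v(a^0))\|=2\mu$. Hence $\|H(a^0)\|\le3.01\mu\le\frac13\kappa^{-2/3}$, and the remaining assertions follow. $\square$

**Remark 5.1.** The algorithm of [5] takes a gradient step when a descent test fails. At differentiable points with $\lambda=f(a)$, this test is $\|H(a)\|^2\ge c_0\|(d,Md)\|^\theta$, with fixed $c_0>0$ and $\theta>1$. For $\theta\ne2$, it does not avoid (15).

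Indeed, with the starting point of (15) and step sizes in $[0,1]$, Lemma 2.2 gives $\|(d,Md)\|=O(\kappa)$, while $\|H\|>\mu$. Multiplying $q$ and $a^0$ by $\Lambda>0$ multiplies all these quantities by $\Lambda$. For a suitable power of two $\Lambda$ with $O(\log\kappa)$ bits, the test therefore passes for all $k<\kappa/5$.

**Example 5.2.** For an integer $N\ge1$, let $r_1<\dots<r_p$ be the $p=N+129$ numbers

$$1,\qquad 1+2^{-5-2^l}\quad(0\le l\le N),\qquad 1+l/64\quad(2\le l\le128).$$

Thus $r_p=3$. Put $\Delta_j=r_{j+1}-r_j$ for $j<p$, and $\Delta_p=3$. Define a continuous function by $\psi(r)=r$ on $[0,1]$ and

$$\psi(r_j+t\Delta_j)=(2+\mathrm i)^{j-1}\big(1+(1+\mathrm i)t\big),$$

where $t\in[0,1]$ for $j<p$, and $t\ge0$ for $j=p$. Consider (12) with $\gamma_j$ equal to the jump in the slope of $\psi$ at $r_j$. The entries of $M$ and $q$ are rational numbers with $O(2^N)$ bits. This problem is not monotone.

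**Theorem 5.2.** *Example 5.2 has a unique, strictly complementary solution, and all its Newton matrices are nonsingular. If $|z(a^0)|\ge2$, then Algorithm 4.1, with arbitrary real step sizes, satisfies $|z(a^k)|>1$ for all $k\le2^{2^N}$. In particular, if $a^0$ is the point of least norm with $z(a^0)=2$, the error is not halved within $2^{2^N}$ iterations.*

**Proof.** On $(0,1)$ we have $\psi'/\psi=1/r$. On the piece starting at $r_j$,

$$\frac{\psi'}\psi=\frac{1+2t+\mathrm i}{\Delta_j\big((1+t)^2+t^2\big)}.$$

So Proposition 4.1 applies. The numbers $\Delta_j$ are nondecreasing. Hence $\omega\ge1/(5\Delta_j)$ whenever $r>1$ and $r_j\le r<r_{j+1}$. The choice of radii also gives $25\Delta_j^2\le r_j-1$ for $2\le j<p$.

Put $\varepsilon=\Delta_1=2^{-5-2^N}$, and let $r>1$ and $r_+$ be consecutive values of $|z(a^k)|$. We apply (14) in three cases.

**Case I.** If $r<r_2$, then $r_+^2\ge r^2-25\varepsilon^2$.

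**Case II.** If $r_j\le r<r_{j+1}$ with $2\le j<p$, then $r_+^2\ge r_j^2-(r_j-1)\ge1+\varepsilon$.

**Case III.** If $r\ge3$, then $\omega\ge3/(r^2+(r-3)^2)\ge3/(2r^2)$. Hence $r_+^{-2}\le r^{-2}+(r^2\omega)^{-2}\le5/9$.

By induction, $|z(a^k)|^2\ge1+\varepsilon-25k\varepsilon^2>1$ for $k<1/(25\varepsilon)$, and $1/(25\varepsilon)>2^{2^N}$. For the point of least norm with $z(a^0)=2$, every $a$ satisfies $\|a\|\ge\frac12|z(a)|\,\|a^0\|$. This gives the last assertion. $\square$

## 6. Conclusion

Over products of second-order cones, the unit-step Newton method based on the metric projector can simulate arbitrary computations, even on well-conditioned convex quadratic programs. With Jacobians from the B-subdifferential, its global convergence therefore has no decidable characterization, and its iteration count on globally convergent problems has no computable bound. No rule with step sizes in $[0,1]$ makes the method polynomial on strongly monotone affine problems, even in six variables.

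Theorem 3.1 concerns unit steps, and the number of cones is unbounded in its first two parts. The lower bounds concern Newton directions for the Euclidean projector and do not cover rescaled or regularized directions. We have not determined whether unrestricted real step sizes can give a polynomial bound on monotone problems.
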